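# Correlated Multi-armed Bandits with Few Reward Values: The Number of Arms Is an Additive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits whose rewards are known functions of one hidden random variable. Gupta, Joshi and Yağan proved a regret bound $C\cdot O(\log T)+O(1)$, where $C$ counts the *competitive* arms. This reduction to $C+1$ arms is only asymptotic: their constant term is of order at least $K^3/\Delta_{\min}$, and their worst-case bound does not improve when $C$ is small. We show that a reduction holds at every horizon if each reward function takes a bounded number $m$ of values, however large the latent space is. Given $C$, our algorithm keeps the $C\cdot O(\log T)$ term, lowers the constant term to $\tilde O((C+1)/\Delta_{\min}+K)$, and has worst-case regret $\tilde O(\sqrt{(C+1)T}+K)$. The last rate is minimax optimal up to logarithmic factors. We also determine the price of not knowing $C$, and show that an exponential dependence on $m$ is unavoidable.

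## 1 Introduction

**Multi-armed Bandits.** With $K$ unrelated arms, UCB1 spends $O(\log T)$ pulls on each sub-optimal arm [4], and the minimax regret is $\Theta(\sqrt{KT})$ [5]. Gupta, Joshi and Yağan [1] considered arms whose rewards are known functions of a shared latent variable. In that model, samples of the best arm rule out all but $C$ of the other arms. The main theorem of [1] (Theorem 3 there) bounds the regret of their C-UCB algorithm by $\sum_{k\in\mathcal C}8\log T/\Delta_k+O(1)$. Every sub-optimal arm contributes at least order $K^2/\Delta_{\min}$ to this $O(1)$ term, and the dependence on $K$ is left open. The obstacle is that the best arm must be found before it can rule anything out.

**Related Work.** The closest works are [1] and its sequels, which extend the asymptotic reduction to general pseudo-rewards [2] and to best-arm identification [3]. The model is a structured bandit. For such problems, the optimal coefficient of $\log T$ is attained under regularity conditions [6–9], and bounded regret is studied in [10, 11]. That coefficient can be smaller than ours. Our subject is the rest of the regret, which those results do not bound in terms of $C$. A source with $J$ states gives a linear bandit with regret $\tilde O(\sqrt{JT})$ [12], but here $J$ can be $m^K$. An additive dependence on $K$ is known for sparse losses [13], with an analogue in bandit classification [14]. We assume no sparsity. We know of no earlier bound that uses a small $C$ to beat $\sqrt{KT}$.

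We borrow several ideas. Our key lemma bounds a version of the star number [15, 16], and we apply it through Clarkson's random sampling argument [17, 18]. We use successive elimination [19], and indices that take a minimum over pseudo-rewards as in [3]. Trying several guesses of $C$ at different accuracies follows work on model selection [20]. The lower bound for unknown $C$ follows the pattern of [21, 22].

**Main Contributions.** Section 3 presents an anytime algorithm, A-UCB, with an integer parameter $c_0\ge1$. If every reward function takes at most $m$ values, put

$$N=\min\Big\{K,\ m^m\Big(c_0+\frac{(C+1)^2}{c_0}\Big)\Big\}.$$

Section 4 shows that A-UCB satisfies both

$$\mathbb E[Reg(T)]\le\sum_{k\in\mathcal C}\frac{6\log T}{\Delta_k}+\tilde O\Big(\frac N{\Delta_{\min}}+K\Big)\qquad\text{and}\qquad \mathbb E[Reg(T)]=\tilde O\big(\sqrt{NT}+K\big).$$

The first $\tilde O$ term does not depend on $T$. The bounds hold for arbitrary reward functions, with $N=K$ when $m=\infty$. The new regime is $N\ll K$. Three lower bounds show that the additive $K$, an exponential dependence on $m$, and the worst-case trade-off in $c_0$ are all necessary.

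**Applications.** A catalogue may contain many products and serve a huge number of customer types, while feedback is a rating with a few levels. Our bounds say that, apart from a number of products determined by $m$ and $C$, a product costs only polylogarithmic regret on average. This remains true when the products are nearly tied.

## 2 Problem Formulation

### 2.1 System Model and Regret Definition

A latent variable $X$ has an unknown law on a space $\mathcal W$. There are $K\ge2$ known functions $g_k:\mathcal W\to[0,1]$. In round $t$ the learner picks $k_t\in[K]$ and observes only $g_{k_t}(X_t)$, where the $X_t$ are independent copies of $X$.

Write $R_k=g_k(X)$, and let $p_k$ and $\mu_k$ be its law and mean. The range $\mathcal Y_k$ of $g_k$ has at most $m$ elements, where $2\le m\le\infty$. Different arms may have different ranges. As in [1], the best arm $k^*$ is unique. Put $\mu^*=\mu_{k^*}$, $\Delta_k=\mu^*-\mu_k$ and $\Delta=\Delta_{\min}=\min_{k\ne k^*}\Delta_k$.

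**Definition 1 (Cumulative Regret).** The regret of a set of rounds is the sum of $\Delta_{k_t}$ over those rounds. The regret of the first $T$ rounds is $Reg(T)$. It has the same expectation as the regret in [1].

**Definition 2 (Pseudo-Rewards and Competitive Arms [1]).** Let

$$s_{\ell,k}(y)=\sup\{g_\ell(x):g_k(x)=y\},\qquad \phi_{\ell,k}=\mathbb E[s_{\ell,k}(R_k)].$$

The competitive arms form the set $\mathcal C=\{\ell:\phi_{\ell,k^*}>\mu^*\}$, and $C=|\mathcal C|$.

We assume that these functions are measurable. The notation $\tilde O$ hides an absolute constant and an absolute power of a logarithm, whose argument is given in each theorem. It hides no dependence on $m$ or $\mathcal W$.

### 2.2 Using Correlation to Find the Best Arm: Intuition and Examples

**Example 1 (Every Arm Must Be Tried).** Let $g_k(x)=\mathbf 1\{x=k\}$, and let $X$ be constant. Then $C=0$, but finding the best arm costs order $K$.

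**Example 2 (Two-Sided Information).** Let the rewards be indicators of events $E_a\subset E_k\subset E_{a'}$. Accurate samples of arms $a$ and $a'$ confine $\mu_k$ from both sides. In general, the pointwise inequalities $R_a\le s_{a,k}(R_k)$ and $R_k\le s_{k,a}(R_a)$ let an accurately sampled arm $a$ constrain the whole law of $R_k$. We call such an arm an *anchor*.

Suppose that all remaining arms have gap at most $\epsilon$. Pulling each about $1/\epsilon$ times costs only about $K$, but estimating their means directly needs $1/\epsilon^2$ pulls each. We will show that the cheap samples, together with about $m^m(C+1)$ random anchors, suffice to halve $\epsilon$. The reason is that a non-competitive arm with gap at most $\epsilon$ is $\epsilon$-close to a function of $R_{k^*}$. The level sets of such functions have few possible patterns, and two arms with the same pattern constrain each other.

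## 3 A-UCB: The Proposed Anchored-UCB Algorithm

The algorithm works in stages with budgets $n=K,2K,4K,\dots$. Each stage searches for a good arm and then runs a UCB rule around it. Within a stage, let $\Lambda=\lceil20\log n\rceil$. Every sampling instruction uses fresh samples. The search maintains an arm called the *leader*, and a lower confidence bound $\lambda$ on its mean.

### 3.1 Bracket of Arm $k$ with respect to a Set of Anchors

Fix a scale $\epsilon\in(0,1]$ and an integer $c$, which represents the guess $C<c$. For finite $m$, put

$$\gamma=\frac1{100m},\qquad \zeta=\gamma\epsilon .$$

For a law $q$ on $\mathcal Y_k$, write $\bar q$ for its mean and $q[u]=\sum_yq(y)u(y)$. Suppose that arm $k$ has a coarse empirical law $\tilde p_k$, and that each anchor $a$ in a set $S\not\ni k$ has a fine empirical law $\hat p_a$.

**Definition 3 (Plausible Laws).** The set $I_k(S)$ consists of the laws $q$ on $\mathcal Y_k$ such that, for all $y\in\mathcal Y_k$, $a\in S$ and $r\in[0,1)$,

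$$|q(y)-\tilde p_k(y)|\le\tfrac\gamma3\big(q(y)+\epsilon/m\big),\tag{1}$$

$$q(s_{a,k}>r)\ge\hat p_a((r,1])-\zeta/2,\tag{2}$$

$$q((r,1])\le\hat p_a(s_{k,a}>r)+\zeta/2.\tag{3}$$

The set $J_k(S)$ consists of those $q\in I_k(S)$ for which $\lambda\le\bar q\le\lambda+\epsilon$ and fewer than $c$ arms $\ell$ satisfy $q[s_{\ell,k}]>\bar q$.

**Definition 4 (Bracket).** Let $L_k=\min_{q\in I_k(S)}\bar q$ and $U_k=\max_{q\in J_k(S)}\bar q$, with $\min\emptyset=0$ and $\max\emptyset=-\infty$. We say that $S$ *brackets* $k$ if $U_k-L_k\le\epsilon/4$.

Thus $L_k$ is a lower confidence bound whether or not the guess is right. The number $U_k$ bounds what $\mu_k$ could be if $k$ were the best arm and the guess were right.

**Procedure Bracket$(A,c,\epsilon)$.**

1. Pull each $k\in A$ exactly $\lceil27m\Lambda/(\gamma^2\epsilon)\rceil$ times to obtain $\tilde p_k$. Mark all arms of $A$ as open.
2. Repeat the following $2\Lambda$ times.
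   - Draw a uniformly random set $S$ of $h=40m^{m+1}c$ open arms, or take all open arms if fewer remain.
   - Pull each $a\in S$ exactly $\lceil2m\Lambda/\zeta^2\rceil$ times to obtain $\hat p_a$. Set $L_a=\hat\mu_a-\epsilon/8$ and $U_a=\hat\mu_a+\epsilon/8$, where $\hat\mu_a$ is the empirical mean, and close $a$.
   - Close every other open arm that $S$ brackets, and record its $L_k$ and $U_k$.
3. Return the closed arms.

We also allow $c=\infty$. In that case the procedure simply pulls each $k\in A$ exactly $\lceil32\Lambda/\epsilon^2\rceil$ times, sets $L_k=\hat\mu_k-\epsilon/8$ and $U_k=\hat\mu_k+\epsilon/8$, and returns $A$.

### 3.2 Searching without Knowing the Number of Competitive Arms

**Procedure Prune$(A,c,\eta)$.** For $\epsilon=1,\frac12,\frac14,\dots$, as long as $\epsilon\ge\eta$, do the following. Then return $A$.

1. Replace $A$ by Bracket$(A,c,\epsilon)$.
2. If $\max_{k\in A}L_k>\lambda$, raise $\lambda$ to this value and make a maximizing arm the leader.
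3. Delete from $A$ every arm with $U_k<\lambda$.

Let $N_c=m^mc^2/c_0$. The set of guesses is $\mathcal G=\{c\in\{c_0,2c_0,4c_0,\dots\}:N_c<K\}$, which may be empty. Put

$$\eta_c=\sqrt{N_c/n}+K/n,\qquad\eta_\infty=\sqrt{K/n}.$$

**Procedure Search$(n,b)$.**

1. Pull arm $b$ exactly $n\Lambda$ times. Make it the leader, and set $\lambda=\max\{0,\hat\mu_b-n^{-1/2}\}$.
2. For each $c\in\mathcal G$, compute $A_c=\text{Prune}([K],c,\eta_c)$.
3. Take $c\in\mathcal G$ in increasing order. Pull each $k\in A_c$ exactly $n\Lambda/K$ times, and use the resulting empirical means to form
$$D_k=\{k\}\cup\{\ell:\hat\phi_{\ell,k}>\hat\mu_k+2\eta_\infty\}.$$
As soon as some $|D_k|\le c$, set $D=D_k$ and end this step. If that never happens, set $D=[K]$.
4. Call Prune$(D,\infty,\eta_\infty)$ and return the leader.

Step 1 limits the cost of wrong guesses. Steps 3 and 4 cover the case in which every guess is wrong.

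### 3.3 Modified UCB1 Algorithm around the Leader

Put $W_n=\sqrt{n\min\{K,m^mc_0\}}$, $\beta_t=3\log t+5\log n$ and $\omega_t(j)=\sqrt{\beta_t/(2j)}$.

**Procedure Run$(n,b)$.** The clock $t$, the pull counts $j_k$ and the empirical means all start afresh. In round $t$, give arm $b$ the index $\hat\mu_b+3\omega_t(j_b)$. Give each $\ell\ne b$ the index

$$\min\{\hat\mu_\ell+\omega_t(j_\ell),\ \hat\phi_{\ell,b}+\omega_t(j_b)\}.$$

A term based on no samples equals $+\infty$. Pull an arm of largest index, breaking ties in favour of $b$. Stop after round $t$ if the updated counts satisfy

$$\sum_{\ell\ne b}\sqrt{j_\ell}>W_n+\sqrt t/2 .$$

**Algorithm 1 (A-UCB).** Start with $b=1$. For $i=0,1,2,\dots$, set $n_i=2^iK$, replace $b$ by Search$(n_i,b)$, and execute Run$(n_i,b)$. A run may continue forever.

## 4 Regret Analysis and Bounds

All proofs are in the appendices.

### 4.1 Instance-Dependent Bounds

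Let $\rho_n=\sqrt{N/n}+K/n$. The first theorem says that the search behaves as if there were $N$ arms, apart from an additive cost of order $K$.

**Theorem 1 (Cost of the Search).** *Search$(n,b)$ always lasts between $n$ and $\tilde O(n)$ rounds. With probability at least $1-n^{-4}$, all of the following hold.*

*(a) The returned arm has gap at most $10\rho_n$.*

*(b) The regret is $\tilde O(n\rho_n+n\Delta_b)$.*

*(c) If $b=k^*$ and $10\rho_n<\Delta$, the regret is $\tilde O(W_n+K+N/\Delta)$.*

*Here $\tilde O$ hides powers of $\log n$.*

Combining this with an analysis of the runs gives our main result.

**Theorem 2 (Upper Bound on Expected Regret).** *For every instance, every $c_0\ge1$ and every $T$, A-UCB satisfies*

$$\mathbb E[Reg(T)]\le\sum_{k\in\mathcal C}\frac{6\log T}{\Delta_k}+\tilde O\Big(\frac N\Delta+K\Big),$$

*where $\tilde O$ hides powers of $\log(K/\Delta)$ only.*

**Remark 1.** Take $m$ fixed, $C=0$ and $c_0=1$. The total regret over an infinite horizon is then $\tilde O(1/\Delta+K)$. The bound of [1] is of order at least $K^3/\Delta$. Even estimating each mean once to accuracy $\Delta$ can cost $K/\Delta$.

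Next we bound the regret of any algorithm from below.

**Theorem 3 (Lower Bound on Expected Regret).** *Let $T\ge K\ge2$.*

*(a) Let $3\le m<\infty$ and $0\le C<K$. Put $M=2\lfloor(m-1)/2\rfloor$ and $K'=\min\{K,(C+1)\binom M{M/2}\}$. There are reward functions with at most $m$ values each such that every algorithm, under some law with at most $C$ competitive arms, has*

$$\mathbb E[Reg(T)]\ge\frac{\sqrt{K'T}}{104M}\ge\frac{K'}{2704M^2\Delta}.$$

*(b) There are binary reward functions such that every algorithm, under some law with $C=0$ and $\Delta=1$, has $\mathbb E[Reg(T)]\ge(K-1)/2$.*

**Remark 2.** Even for $C=0$, a number $m=O(\log K)$ of reward values can force regret $\Omega(\sqrt{KT}/\log K)$. A restriction on $m$ is therefore necessary. The factor $m^m$ in $N$ cannot be lowered below $2^m/\mathrm{poly}(m)$.

### 4.2 Worst Case Bounds on Expected Regret

**Theorem 4 (Worst Case Expected Regret).** *For every instance, every $c_0\ge1$ and every $T$, A-UCB satisfies $\mathbb E[Reg(T)]=\tilde O(\sqrt{NT}+K)$, where $\tilde O$ hides powers of $\log(KT)$.*

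**Remark 3.** Fix $m\ge3$ and let $T\ge K$. Theorem 3, together with Theorem 4 for $c_0=C+1$, shows that the minimax regret over instances with at most $C$ competitive arms is

$$\tilde\Theta\big(\sqrt{(C+1)T}+K\big).$$

The choice $c_0=1$ needs no knowledge of $C$. For fixed $m$ it gives $\tilde O(\min\{C+1,\sqrt K\}\sqrt T+K)$. The last theorem shows that this loss is unavoidable.

**Theorem 5 (Price of an Unknown $C$).** *Let $T\ge K\ge2(C+1)$. There are reward functions with at most four values each for which the following holds. For any algorithm, let $\mathcal R_j$ be the supremum of $\mathbb E[Reg(T)]$ over laws with at most $j$ competitive arms. Then*

$$\mathcal R_C\ge10^{-5}\min\Big\{\sqrt{KT},\ \frac{(C+1)T}{\mathcal R_0}\Big\}.$$

**Remark 4.** Fix $m\ge4$ and a target $B\ge K+\sqrt T$. With $c_0=\lceil B^2/T\rceil$, A-UCB has $\mathcal R_0=\tilde O(B)$ and $\mathcal R_C=\tilde O(B+\min\{\sqrt{KT},(C+1)T/B\})$ for all $C$ at once. It thus attains the whole trade-off of Theorem 5 up to logarithmic factors.

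## 5 Concluding Remarks

When rewards take few values, correlation lowers the cost of finding the best arm as well as the cost of confirming it. The number of arms then enters the regret additively, up to logarithms. Three questions remain. The dependence on $m$ lies between roughly $2^m$ and $m^m$. We have not optimized the coefficient of $\log T$. Finally, our constants are large and we report no simulations, so a practical algorithm with these rates is still to be found.

## Appendix A. Standard Results from Previous Works

These facts can be found in [12].

**Fact 1 (Hoeffding and Bernstein).** The average of $j$ i.i.d. $[0,1]$-valued variables differs from its mean by more than $x$ with probability at most $2e^{-2jx^2}$. For Bernoulli$(p)$ variables, this probability is also at most $2\exp(-jx^2/(2p+2x/3))$.

**Fact 2 (Change of Measure).** Run one algorithm under reward laws $(p_k)$ and $(p'_k)$ up to a bounded stopping time. The divergence between the two laws of the history is $\sum_k\mathbb E[\text{pulls of }k]\,D(p_k\|p'_k)$, with the expectation taken under $(p_k)$. Total variation distance is at most $\sqrt{D/2}$. Also, $D(p\|p')\le\sum_y(p(y)-p'(y))^2/p'(y)$.

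## Appendix B. Lemmas Required to Prove Theorems 1, 2 and 4

A call Bracket$(A,c,\epsilon)$ is *regular* if

$$C<c<\infty,\qquad k^*\in A,\qquad\max_{k\in A}\Delta_k\le\epsilon,\qquad\lambda\le\mu^*\le\lambda+\epsilon .$$

An arm is an anchor at most once per call. We may therefore imagine that $\tilde p_k$ and $\hat p_k$ are drawn in advance for all $k\in A$, independently of the randomness used to choose anchors. Call these estimates *accurate* if, for every $k\in A$, the law $q=p_k$ satisfies (1) and $|\hat p_k(E)-p_k(E)|\le\zeta/2$ for all $E\subseteq\mathcal Y_k$.

**Lemma 1.** *Consider a regular call with accurate estimates. For every $S\subseteq A$, at most $20m^{m+1}c$ arms $k\in S$ are not bracketed by $S\setminus\{k\}$.*

**Proof.** Let $H$ be the set of such arms that lie outside $\mathcal C$. For $k\in H$, choose $q_k\in J_k(S\setminus\{k\})$ with mean $U_k$ and $q'_k\in I_k(S\setminus\{k\})$ with mean $L_k$. By the definitions and regularity,

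$$U_k-L_k>\epsilon/4,\qquad-\epsilon\le U_k-\mu_k\le2\epsilon.\tag{4}$$

*Step 1: a common probability space.* Both $q_k$ and $p_k$ satisfy (1). Hence the ratio $(q_k(y)+\epsilon/m)/(p_k(y)+\epsilon/m)$ lies between $\frac{3-\gamma}{3+\gamma}$ and its reciprocal. Write the ratio as $1+f_k(y)$. Then $|f_k|\le\gamma$ and

$$|q_k(y)-(1+f_k(y))p_k(y)|\le\gamma\epsilon/m .$$

From now on, $f_k$ denotes the random variable $f_k(R_k)$. Summing over $y$ gives

$$\big|q_k[u]-\mathbb E[(1+f_k)u(R_k)]\big|\le\zeta\quad\text{for all }u:\mathcal Y_k\to[0,1].\tag{5}$$

Define $f'_k$ from $q'_k$ in the same way. Put $\theta=(1-\gamma)/(1+\gamma)\ge1-2\gamma$.

*Step 2: level sets.* Let $Z=R_{k^*}$ and $V_k=s_{k,k^*}(Z)\ge R_k$. Let $\nu_k(r)=\Pr(R_k\le r<V_k)$. Since $k\notin\mathcal C$,

$$\int_0^1\nu_k(r)\,dr=\mathbb E[V_k-R_k]\le\Delta_k\le\epsilon.\tag{6}$$

The sets $B_k(r)=\{z\in\mathcal Y_{k^*}:s_{k,k^*}(z)>r\}$ form a chain with at most $m$ nonempty members. For $B\subseteq\mathcal Y_{k^*}$, let $w_k(B)$ be the length of $\{r\in[0,1):B_k(r)=B\}$. Define

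$$d_k(B)=\mathbb E[f_k;Z\in B],\qquad d'_k(B)=\mathbb E[f_k-\theta f'_k;Z\in B],$$

and put $\alpha_k(B)=w_k(B)d_k(B)$ and $\alpha'_k(B)=w_k(B)d'_k(B)$.

We have $\sum_B\alpha_k(B)=\mathbb E[f_kV_k]$. By (5) and (6), this is within $2\zeta$ of $U_k-\mu_k$. Using (4),

$$U_k-\mu_k\le(1-\gamma)\sum_B\alpha_k(B)+4\zeta.\tag{7}$$

Likewise, $\mathbb E[f'_kV_k]$ is within $2\zeta$ of $L_k-\mu_k$. Since $\gamma\le1/200$,

$$\sum_B\alpha'_k(B)\ge\theta(U_k-L_k)+(1-\theta)(U_k-\mu_k)-4\zeta\ge\frac\epsilon4-7\zeta\ge\frac\epsilon5 .$$

We can therefore fix a nonempty member $B_k^\circ$ of the chain with

$$\alpha'_k(B^\circ_k)\ge\frac\epsilon{5m}=20\zeta.\tag{8}$$

*Step 3: two arms that anchor each other.* Fix distinct $k,\ell\in H$ and $r\in[0,1)$. Put

$$e(r)=q_k(s_{\ell,k}>r)-\Pr(R_\ell>r),\qquad\sigma=\Pr\big(R_\ell\le r<s_{\ell,k}(R_k)\big).$$

Since $R_\ell\le s_{\ell,k}(R_k)$, inequality (5) gives

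$$e(r)\ge\mathbb E[f_k;R_\ell>r]+(1-\gamma)\sigma-\zeta.\tag{9}$$

Accuracy and Definition 3 give three further facts.

- Constraint (2) for $q_k$ with anchor $\ell$ gives $e(r)\ge-\zeta$.
- Constraint (3) for $q_\ell$ with anchor $k$ gives $q_\ell((r,1])\le\Pr(R_\ell>r)+\sigma+\zeta$. By (5), $\sigma\ge\mathbb E[f_\ell;R_\ell>r]-2\zeta$.
- Constraint (2) for $q'_k$ with anchor $\ell$, together with (5), gives $(1+\gamma)\sigma\ge-\mathbb E[f'_k;R_\ell>r]-2\zeta$. Multiplying by $\theta$ gives $(1-\gamma)\sigma\ge-\theta\,\mathbb E[f'_k;R_\ell>r]-2\zeta$.

Insert each of the last two bounds into (9). In both cases the integrand is at most $2\gamma$ in absolute value. Replacing the event $\{R_\ell>r\}$ by $\{Z\in B_\ell(r)\}$ therefore costs at most $2\gamma\nu_\ell(r)$. We obtain

$$e(r)+3\zeta+2\gamma\nu_\ell(r)\ge\Psi_{\ell,k}(B_\ell(r)),\qquad\Psi_{\ell,k}:=\max\{0,\ d_k+(1-\gamma)d_\ell,\ d'_k\}.$$

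Integrating over $r$ and using (6) gives

$$\sum_Bw_\ell(B)\Psi_{\ell,k}(B)\le q_k[s_{\ell,k}]-\mu_\ell+5\zeta.\tag{10}$$

Call $k$ and $\ell$ *compatible* if $q_k[s_{\ell,k}]\le U_k$ and $q_\ell[s_{k,\ell}]\le U_\ell$. For a compatible pair, add (10) to its version with $k$ and $\ell$ exchanged, and apply (7) to both arms. This gives

$$\sum_BG(B)\le18\zeta,\qquad G:=w_\ell\Psi_{\ell,k}+w_k\Psi_{k,\ell}-(1-\gamma)(\alpha_k+\alpha_\ell).\tag{11}$$

*Step 4: types.* The *type* of $k$ consists of the family $\mathcal F_k=\{B:\alpha_k(B)>0\}$, the set $B_k^\circ$, and one bit recording whether $\alpha_k(B_k^\circ)\ge10\zeta$. Suppose that compatible arms $k$ and $\ell$ have the same type, with common family $\mathcal F$ and common set $B^\circ$.

If $B\notin\mathcal F$, then $\alpha_k(B),\alpha_\ell(B)\le0$, so $G(B)\ge0$. If $B\in\mathcal F$, the second entry of $\Psi$ and the AM–GM inequality give

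$$G(B)\ge w_\ell(B)d_k(B)+w_k(B)d_\ell(B)\ge2\sqrt{\alpha_k(B)\alpha_\ell(B)}>0 .$$

If $\alpha_k(B^\circ)$ and $\alpha_\ell(B^\circ)$ are both at least $10\zeta$, this shows $G(B^\circ)\ge20\zeta$. Otherwise both are below $10\zeta$. The third entry of $\Psi$ and (8) then give

$$G(B^\circ)\ge2\sqrt{\alpha'_k(B^\circ)\alpha'_\ell(B^\circ)}-20\zeta\ge20\zeta .$$

Either case contradicts (11). So no two arms of the same type are compatible.

*Step 5: counting.* For each $k\in H$, at most $c-1$ arms $\ell$ have $q_k[s_{\ell,k}]>U_k$. A type with $u$ members therefore satisfies $\binom u2\le u(c-1)$, so $u\le2c-1$.

The family $\mathcal F_k\cup\{B_k^\circ\}$ is a chain of nonempty sets. It is determined by the number of its members that contain each point, so there are at most $(m+1)^m$ such chains. Given the chain, there are at most $m$ choices of $B^\circ_k$. The type is then fixed by whether $\alpha_k(B^\circ_k)$ lies in $(-\infty,0]$, $(0,10\zeta)$ or $[10\zeta,\infty)$. Hence there are at most $3m(m+1)^m\le9m^{m+1}$ types. Finally,

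$$|H|+C\le18m^{m+1}c+c\le20m^{m+1}c.\qquad\blacksquare$$

**Lemma 2.** *Conditionally on the past, a call of Bracket made by Search$(n,b)$ has the following properties with probability at least $1-5n^2e^{-\Lambda}$.*

*(a) Every returned arm has $L_k\le\mu_k$. If $c=\infty$, it also has $U_k\ge\mu_k$.*

*(b) If the call is regular, it returns all of $A$, and $U_{k^*}\ge\mu^*$.*

**Proof.** For $c=\infty$ this follows from Hoeffding's inequality. For finite $c$ we have $m\le K\le n$. Apply Bernstein's inequality with $x=\frac\gamma3(p_k(y)+\epsilon/m)$. It shows that $p_k$ violates (1) at a given $y$ with probability at most $2e^{-\Lambda}$. By Hoeffding's inequality, a given $\hat p_k$ is inaccurate with probability at most $2^{m+1}e^{-m\Lambda}\le2e^{-\Lambda}$. So the estimates are accurate except with probability $4n^2e^{-\Lambda}$. Condition on their values, and assume that they are accurate.

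The inequalities $R_a\le s_{a,k}(R_k)$ and $R_k\le s_{k,a}(R_a)$ show that $p_k\in I_k(S)$ for every $S$. The empirical mean of an anchor is within $\zeta/2\le\epsilon/8$ of its mean. This proves (a). In a regular call we also have $p_{k^*}\in J_{k^*}(S)$, so $U_{k^*}\ge\mu^*$ however $k^*$ is closed.

It remains to show that a regular call closes every arm. Suppose that $u$ arms are open before an iteration. If $u\le h$, all of them are closed. Otherwise, let $k$ be a uniformly random open arm outside $S$. Given $S\cup\{k\}$, the arm $k$ is uniform in this set of $h+1$ arms. By Lemma 1, $S$ fails to bracket $k$ with probability at most $20m^{m+1}c/(h+1)\le1/2$. So the expected number of open arms at least halves in each iteration. An arm remains open at the end with probability at most $K2^{-2\Lambda}\le n^2e^{-\Lambda}$. $\blacksquare$

**Lemma 3.** *Suppose that $|\hat\mu_b-\mu_b|\le n^{-1/2}$ in Step 1 of Search$(n,b)$, and that every call of Bracket has the properties in Lemma 2. Then $\lambda$ never exceeds the mean of the leader, and the following hold.*

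*(a) Arms pulled by Bracket at scale $\epsilon$ have gap at most $\Delta_b+3\epsilon$. Arms in $A_c$ have gap at most $\Delta_b+3\eta_c$.*

*(b) If $c\in\mathcal G$ and $c>C$, then $k^*\in A_c$, and the final $\lambda$ is at least $\mu^*-\eta_c$.*

*(c) The final $\lambda$ is at least $\max_{k\in D}\mu_k-\eta_\infty$.*

**Proof.** The claim about the leader follows from Lemma 2(a). Also, $\lambda$ never decreases, and it starts at $\mu_b-2n^{-1/2}$ or above. An arm that survives scale $\epsilon$ satisfies

$$\mu_k\ge L_k\ge U_k-\epsilon/4\ge\lambda-\epsilon/4.\tag{12}$$

All scales and all values of $\eta$ are at least $n^{-1/2}$. The last scale of Prune is below $2\eta$. These facts and (12) give (a); the cases $\epsilon=1$ and $\eta_c>1$ are trivial.

For (b), we may assume $\eta_c\le1$. The call at scale $1$ is regular. After a regular call at scale $\epsilon$, the arm $k^*$ survives and $\lambda\ge L_{k^*}\ge\mu^*-\epsilon/4$. By (12), all survivors have gap at most $\epsilon/2$, so the next call is regular. Induction proves (b).

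For (c), consider the best arm $k$ of $D$. If it is deleted, then $\mu_k\le U_k<\lambda$. Otherwise $\lambda\ge L_k\ge\mu_k-\epsilon/4$ at the last scale. $\blacksquare$

**Lemma 4.** *Consider Run$(n,b)$, and put $\Gamma=\log(n/\Delta)$. There is an integer random variable $F\ge0$ with $\mathbb E F\le7n^{-4}$ such that the following hold.*

*(a) The first $t$ rounds of the run have regret at most $F+K+O(\sqrt{\beta_t}(W_n+\sqrt t))$.*

*(b) For every $T$, the first $T$ rounds of the run have regret at most*

$$\mathbf 1\{\text{the run never stops}\}\sum_{k\in\mathcal C}\frac{6\log T}{\Delta_k}+O\Big(K+(\Gamma+F)\Big(W_n+\frac N\Delta\Big)\Big).$$

*(c) There is an absolute constant $a$ such that the run never stops if $b=k^*$, $F=0$ and $W_n\ge aC\Gamma/\Delta$.*

**Proof.** Draw an infinite reward sequence for each arm in advance. Call time $t$ *faulty* if, for some $j\le t$ and some $\ell$, the average of the first $j$ samples of $R_\ell$ or of $s_{\ell,b}(R_b)$ is more than $\omega_t(j)$ from its mean. Let $F$ count the faulty times. By Fact 1,

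$$\mathbb EF\le\sum_{t\ge1}4Kte^{-\beta_t}\le7n^{-4}.$$

At a non-faulty time, the index of $k^*$ is at least $\mu^*$, because $\phi_{k^*,b}\ge\mu^*$. So a pulled arm $k$ has $\Delta_k\le2\omega_t(j_k)$ if $k\ne b$, and $\Delta_b\le4\omega_t(j_b)$ if $k=b$. Let $j_k(t)$ be the count after round $t$, and let $F_k$ count the faulty pulls of $k$. Considering the last non-faulty pull of each arm gives

$$j_k(t)\le\frac{2\beta_t}{\Delta_k^2}+1+F_k\quad(k\ne b,k^*),\qquad j_b(t)\le\frac{8\beta_t}{\Delta_b^2}+1+F\quad(b\ne k^*).\tag{13}$$

By the stopping rule, every executed round $t$ satisfies

$$\sum_{\ell\ne b}\sqrt{j_\ell(t)}\le W_n+1+\sqrt t/2.\tag{14}$$

Summing the confidence radii bounds the regret by $F+K+6\sqrt{\beta_t}\sum_k\sqrt{j_k(t)}$. With (14), this proves (a).

We will twice use the implication

$$t=O\big(n^2\beta_t(1+F)/\Delta^2\big)\ \Longrightarrow\ \beta_t=O(\Gamma+F).\tag{15}$$

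It holds because $\beta_t\le8n\sqrt t$, so the hypothesis gives $\sqrt t=O(n^3(1+F)/\Delta^2)$.

Suppose that $b\ne k^*$. From $\sqrt t\le\sum_k\sqrt{j_k(t)}$, (13) and (14), every executed round has

$$\sqrt t=O\big(W_n+\sqrt{\beta_t}/\Delta+\sqrt F\big).$$

Since $W_n\le n$, (15) applies. Substituting into (a) bounds the regret by $O(K+(\Gamma+F)(W_n+1/\Delta))$, which proves (b) in this case.

Suppose now that $b=k^*$. At a non-faulty time, an arm $\ell\notin\mathcal C\cup\{b\}$ has index at most $\mu^*+2\omega_t(j_b)$. This is at most the index of $b$, so $\ell$ is not pulled. By (13), the regret through round $t$ is at most

$$\sum_{k\in\mathcal C}\Big(\frac{2\beta_t}{\Delta_k}+1\Big)+F.\tag{16}$$

Note that $C+1\le N$. If the run never stops, (16) with $t=T$ gives (b). If it stops at time $t$, the stopping rule and (13) give $\sqrt t/2<K\sqrt{3\beta_t/\Delta^2+F}$. Then (15) and (16) give (b).

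If in addition $F=0$, stopping requires $W_n<C\sqrt{3\beta_t}/\Delta=O(C\Gamma/\Delta)$. This proves (c). $\blacksquare$

## Appendix C. Proofs of Instance-Dependent Bounds (Theorems 1 and 2)

**Proof of Theorem 1.** *Length.* There are $O(\log^2n)$ calls of Bracket, and never more than $n^2$. If $\mathcal G\ne\emptyset$, then $m^m<K$, so $m\le\log_2n$. A call with finite $c$ therefore uses

$$\tilde O\big(K/\epsilon+m^mc/\epsilon^2\big)\tag{17}$$

pulls. This is $\tilde O(n)$ because $\epsilon\ge\eta_c$. A call with $c=\infty$ uses $\tilde O(|D|/\epsilon^2)=\tilde O(n)$ pulls. Steps 1 and 3 use $\tilde O(n)$ pulls, and Step 1 uses at least $n$.

*Good event.* Assume the hypotheses of Lemma 3, and assume that every estimate in Step 3 has error at most $\eta_\infty$. By Lemma 2 and Fact 1, these assumptions fail with probability at most $9n^4e^{-\Lambda}\le n^{-4}$.

Let $c^*$ be the smallest number $c_02^j$, $j\ge0$, that exceeds $C$. Then $N_{c^*}\le4m^m(c_0+(C+1)^2/c_0)$. Hence every $c\in\mathcal G$ with $c\le c^*$ has $c\le N_c\le4N$ and $\eta_c\le2\rho_n$. There are two cases.

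- Suppose that $c^*\in\mathcal G$. By Lemma 3(b), the returned arm has gap at most $2\rho_n$, and $k^*\in A_{c^*}$. Since $D_{k^*}\subseteq\mathcal C\cup\{k^*\}$, Step 3 ends at some $c\le c^*$.
- Suppose that $c^*\notin\mathcal G$. Then $K\le N_{c^*}$, so $K\le4N$, and all guesses are below $c^*$. The set $D$ contains an arm of gap at most $4\eta_\infty$, because $k^*\notin D_k$ implies $\mu^*\le\phi_{k^*,k}\le\mu_k+4\eta_\infty$. By Lemma 3(c), the returned arm has gap at most $5\eta_\infty\le10\rho_n$.

This proves (a). In both cases $|D|\le4N$, and Step 3 uses only guesses with $\eta_c\le2\rho_n$.

*Regret.* We apply Lemma 3(a) to each step.

- Step 1 costs $\tilde O(n\Delta_b)$.
- Step 2 costs $\tilde O(n\Delta_b+K+W_n)$. This follows from (17) and from $m^mc/\eta_c\le\sqrt{m^mc_0n}=W_n$ for $c\in\mathcal G$.
- Step 3 makes $\tilde O(n)$ pulls, each of gap at most $\Delta_b+6\rho_n$.
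- Step 4 costs $\tilde O(n\Delta_b+N/\epsilon)$ at scale $\epsilon$, and $N/\epsilon\le N\sqrt{n/K}\le\sqrt{Nn}$.

Since $W_n\le\sqrt{Nn}$ and $n\rho_n=\sqrt{Nn}+K$, this proves (b).

Under the hypotheses of (c), Steps 1 and 3 pull only $k^*$. Step 4 pulls sub-optimal arms only at scales $\epsilon\ge\Delta/3$. This proves (c). $\blacksquare$

**Proof of Theorem 2.** Put $Q=N/\Delta+K$. If $10\rho_n\ge\Delta$, then $n=O(N/\Delta^2+K/\Delta)$. Since $\sqrt{NK/\Delta}\le Q$, it follows that

$$10\rho_n\ge\Delta\ \Longrightarrow\ W_n\le n\rho_n=O(Q).\tag{18}$$

Call stage $i$ *late* if $10\rho_{n_i}<\Delta$ and $W_{n_i}\ge aC\log(n_i/\Delta)/\Delta$. Let $i^*$ be the first index from which all stages are late. We have $i^*\ge1$ because $\rho_K\ge1$. Also, $n_{i^*}\le(K/\Delta)^{O(1)}$, because $W_n\ge\sqrt n$ and $\rho_n\le2\sqrt{K/n}$. Stage $i^*-1$ violates one of the two conditions. By (18) and $C\le N$, we get $W_{n_i}=\tilde O(Q)$ for all $i\le i^*$.

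At most one run never stops. So the first term of Lemma 4(b) contributes at most $\sum_{k\in\mathcal C}6\log T/\Delta_k$ in total. We now bound everything else.

*Stages $i\le i^*$.* There are $O(\log(K/\Delta))$ such stages. In each, the second term of Lemma 4(b) has expectation $\tilde O(Q)$. The search of stage $0$ costs $\tilde O(K)$.

For $i\ge1$, consider the event that stage $i$ is reached and the conclusion of Theorem 1 fails in stage $i-1$ or stage $i$. It has probability $O(n_i^{-4})$, so it adds $O(1)$ to the expected cost of the search. Outside this event, the input $b$ of the search has $\Delta_b\le10\rho_{n_{i-1}}$. If $10\rho_{n_{i-1}}\ge\Delta$, then Theorem 1(b) and (18) bound the cost by $\tilde O(Q)$. Otherwise $b=k^*$, and Theorem 1(c) gives the same bound.

*Stages $i>i^*$.* By Theorem 1(a) and Lemma 4(c), a late stage with budget $n$, once reached, ends with probability at most $8n^{-4}$. So stage $i$ is reached with probability at most $8n_{i-1}^{-4}$. Given that it is reached, its search and the second term of Lemma 4(b) have total expectation $O(n_i^2Q\log(2/\Delta))$. Summing over $i$ gives $O(Q\log(2/\Delta))$. $\blacksquare$

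## Appendix D. Lower Bound Proofs

**Proof of Theorem 3.** (a) Put $\delta=\sqrt{K'/T}/13$ and $\iota=\delta/M^3$. Give each arm $k\le K'$ a set $S_k\subset[M]$ of size $M/2$, using no set more than $C+1$ times. Call arms with the same set *twins*.

Let $\mathcal W$ consist of the vectors $x\in\{0,\dots,M\}^{K'}$ such that

$$x_k\in S_k\ \Longrightarrow\ x_j\in S_k\qquad\text{whenever }S_j\ne S_k.\tag{19}$$

Set $g_k(x)=\frac12\mathbf 1\{x_k\in S_k\}+\iota x_k$ for $k\le K'$, and $g_k=0$ for the other arms. Each function takes at most $m$ values, and the reward of arm $k\le K'$ determines $x_k$.

We define laws $P_0,P_1,\dots,P_{K'}$. Under each of them, with probability $1-\delta$ all coordinates equal one common symbol. This symbol is $0$ with probability $1/2$, and is otherwise uniform on $[M]$. With the remaining probability $\delta$, the laws differ as follows.

- Under $P_0$, the coordinates $x_j$ are independent and uniform on $[M]\setminus S_j$.
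- Under $P_k$, the twins of $k$ behave as under $P_0$. For each non-twin $j$, fix $z_j\in S_k\setminus S_j$. With probability $2/M$, the coordinate $x_k$ is uniform on $S_k$ and every non-twin has $x_j=z_j$. Otherwise $x_k=0$, and every non-twin has $x_j$ uniform on $[M]\setminus(S_j\cup\{z_j\})$.

All these vectors satisfy (19). Every arm $j\ne k$ has the same reward law under $P_k$ as under $P_0$.

Under $P_k$, every other arm has gap at least $\delta/M-\iota M\ge\delta/(2M)$. For a non-twin $j\le K'$, condition (19) gives $s_{j,k}(R_k)\le\frac12\mathbf 1\{x_k\in S_j\}+\iota M$. Therefore

$$\mu_k-\phi_{j,k}\ge\frac12\cdot\frac{2\delta}M\cdot\frac{|S_k\setminus S_j|}{M/2}-\iota M\ge\frac\delta{M^2}>0 .$$

The zero arms are not competitive either. So only the at most $C$ twins of $k$ can be competitive.

The laws of $x_k$ under $P_0$ and $P_k$ differ by at most $\delta$ at $0$, and by at most $2\delta/M$ at each other symbol. Under $P_k$, these symbols have probability at least $1/4$ and $1/(4M)$ respectively. By Fact 2, the divergence is at most $4\delta^2+16\delta^2=20\delta^2$.

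Choose $k\le K'$ with at most $T/K'\le T/2$ expected pulls under $P_0$. The two histories then have divergence at most $20/169<1/8$, and total variation distance at most $1/4$. So arm $k$ has at most $3T/4$ expected pulls under $P_k$. The regret under $P_k$ is at least

$$\frac T4\cdot\frac\delta{2M}=\frac{\sqrt{K'T}}{104M}=\frac{K'}{1352M\delta}\ge\frac{K'}{2704M^2\Delta}.$$

(b) Use Example 1, with the constant value of $X$ drawn uniformly from $[K]$. The algorithm sees only zeros until it first pulls the best arm. It therefore finds that arm within $t$ rounds with probability at most $t/K$. The average regret is at least $\sum_{t=1}^K(1-t/K)=(K-1)/2$. $\blacksquare$

**Proof of Theorem 5.** Call $C+1$ of the arms *gamblers*. Call the other arms, of which there are at least $K/2$, *scouts*. Give the scouts distinct numbers $u_k\in[\frac14,\frac14+\frac1{30\sqrt T}]$. Put $\iota=1/(4400T)$. Choose $\iota'>0$ smaller than every $\iota(1-2u_k)$ and every $\iota(u_j-u_k)^2$ with $j\ne k$.

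A latent state consists of a bit $Y$, a bit $x_k$ for each scout, and a bit $x'_\ell$ for each gambler. We require $x'_\ell\le x_k$ for all $k$ and $\ell$. Gambler $\ell$ pays $x'_\ell$. Scout $k$ pays

$$\tfrac12-\iota(Y-u_k)^2+\iota'x_k .$$

This reward takes four values and determines $(Y,x_k)$.

Fix an algorithm, and put

$$\sigma=\min\Big\{\frac1{50}\sqrt{\frac KT},\ \frac{C+1}{2200\,\mathcal R_0}\Big\}.$$

Since $\mathcal R_0\le T$, we have $\sigma\ge2\iota$. It suffices to show that $\mathcal R_C\ge\sigma T/32$.

In each of the following laws, the bits $x_k$ and $x'_\ell$ are obtained by thresholding one uniform variable that is independent of $Y$. This enforces $x'_\ell\le x_k$.

- Under $P_0$, we have $\mathbb EY=\frac14$, $\mathbb Ex_k=\frac12+\sigma$ and $\mathbb Ex'_\ell=\frac12-\sigma$ for all $k,\ell$.
- For a scout $k$, the law $P_k$ differs only in that $\mathbb EY=u_k$ and $\mathbb Ex_k=\frac12-\sigma$.
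- For a gambler $\ell$, the law $P'_\ell$ differs from $P_0$ only in that $\mathbb Ex'_\ell=\frac12+\sigma$.

Under $P_k$, another scout $j$ has $\mu_k-\phi_{j,k}\ge\iota(u_j-u_k)^2-\iota'>0$. A gambler has $\phi_{\ell,k}\le\frac12-\sigma\le\mu_k-\sigma/2$. So $k$ is the best arm, no arm is competitive, and gamblers have gap at least $\sigma/2$.

Under $P'_\ell$, gambler $\ell$ is the best arm and all other gaps are at least $\sigma/2$. Scouts never pay more than $\frac12+\iota'$, so at most $C$ arms are competitive.

Let $G$ count the pulls of gamblers in $T$ rounds, and put $g=16\mathcal R_0/\sigma$. If $g>T/2$, then $\mathcal R_C\ge\mathcal R_0>\sigma T/32$ and we are done. So assume that $g\le T/2$. Markov's inequality gives $P_k(G>g)\le1/8$ for every scout $k$.

By Fact 2, the divergence between the Bernoulli laws with means $\frac12\pm\sigma$ is at most $17\sigma^2$. The divergence from mean $\frac14$ to mean $u_k$ is at most $0.006/T$. Choose a scout $k$ with at most $2T/K$ expected pulls under $P_0$. The histories under $P_0$ and $P_k$ have divergence at most $34\sigma^2T/K+0.006<1/32$. Hence $P_0(G\le g)\ge3/4$.

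Now stop the history at time $T$, or just before the $(\lfloor g\rfloor+1)$-th gambler reward is observed, whichever comes first. The stopped history determines whether $G\le g$. Under $P_0$, some gambler $\ell$ has at most $g/(C+1)$ expected observations in it. The divergence between $P_0$ and $P'_\ell$ on the stopped history is then at most

$$\frac{17\sigma^2g}{C+1}\le\frac{272}{2200}<\frac18 .$$

Thus $P'_\ell(G\le g)\ge1/2$. The regret under $P'_\ell$ is at least $\frac12\cdot\frac T2\cdot\frac\sigma2\ge\sigma T/32$. $\blacksquare$

## Appendix E. Proof of the Worst Case Regret Bound

**Proof of Theorem 4.** Stage $i$ lasts at least $n_i$ rounds. So only stages with $n_i\le\max\{K,2T\}$ can begin within $T$ rounds, and there are $O(\log(2T))$ of them. Each satisfies

$$W_{n_i}\le n_i\rho_{n_i}=O(\sqrt{NT}+K).$$

The search of stage $0$ costs $\tilde O(K)$. For $i\ge1$, outside an event of probability $O(n_i^{-4})$, Theorem 1(a) gives $\Delta_b\le10\rho_{n_{i-1}}\le20\rho_{n_i}$ for the input arm, and Theorem 1(b) bounds the cost of the search by $\tilde O(n_i\rho_{n_i})$. On the exceptional event, the cost is at most the length $\tilde O(n_i)$, which adds $O(1)$ in expectation.

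By Lemma 4(a), each run has expected regret $\tilde O(\sqrt{NT}+K)$ within the horizon. Summing over the stages completes the proof. $\blacksquare$
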